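# Spurious Valleys in End-to-End Learning to Warm-Start for Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A warm-start for a convex quadratic program (QP) can be learned by minimizing the fixed-point residual left after $k$ iterations of Douglas-Rachford (DR) splitting. Although the iterations converge from every initial point, this loss is nonconvex. We ask whether it has spurious valleys, and show that the answer changes exactly when the relaxation parameter $\alpha$ reaches its standard value $1$. For $\alpha<1$, every sublevel set is contractible, for every QP and every $k$. For $\alpha=1$, spurious valleys first appear at $k=2$, and a fixed strongly convex QP with two variables and one constraint has exponentially many in $k$. For each $\alpha\in(1,2)$, a QP with one variable and one constraint has $2^{k-O(1)}$ strict spurious local minimizers, which is optimal up to a constant factor. With $m$ constraints, the largest number of valleys thus jumps from $1$ to $2^{\Theta(mk)}$. Overparametrizing the predictor does not remove these valleys.

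## 1 Introduction

We study the function that is minimized when a warm-start for a convex QP is learned end-to-end. In the framework of Sambharya, Hall, Amos, and Stellato (2023), a neural network (NN) predicts an initial point, DR splitting runs for $k$ iterations, and training reduces the final residual. Such a training problem could be hard because of the NN, or because of the iterations themselves.

The iterations look harmless. They solve a convex problem, they are often contractive, and each of them can only decrease the residual. However, training moves a prediction continuously, while the solver moves it in jumps. Convergence of the solver therefore leaves a basic question open: *can every warm-start be moved to an optimal one without increasing the $k$-step loss?*

**Contributions.** We answer this question for every relaxation parameter $\alpha\in(0,2)$. The original framework uses $\alpha=1$. Over-relaxation is also common: the splitting solvers SCS (O'Donoghue, 2021) and OSQP (Stellato et al., 2020) default to $1.5$ and $1.6$.

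- For $\alpha<1$, the answer is yes, for every solvable QP and every $k$.
- For $\alpha=1$, the answer is yes for all QPs if and only if $k\le1$. Our main construction is a single QP, with a contractive DR operator on $\mathbf R^3$, that has $2^{\Omega(k)}$ spurious valleys.
- For $\alpha>1$, the loss can have $2^{k-O(1)}$ strict spurious local minimizers on $\mathbf R^2$. For all $\alpha\ge1$, our counts match an upper bound up to a constant factor in the exponent.
- We transfer both the positive and the negative results to the empirical risk of wide NNs.

## 2 Related work

**Learning warm-starts.** Sambharya et al. (2024) extend the end-to-end framework to other fixed-point algorithms, add a regression loss, and prove PAC-Bayes bounds. Pan et al. (2026) study the tradeoff between stored solutions and online iterations. These works quantify how well a predictor performs. We instead study the landscape on which it is trained.

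**Landscapes of unrolled algorithms.** Metz et al. (2019) document badly behaved losses when the steps of an optimizer are learned. The closest result to ours is due to Molybog and Lavaei (2020). They show that the single-task meta-learning objective inherits the absence of spurious local minima when the inner gradient step is small enough to be an open map. Our positive result uses the same change-of-variables idea, with the invertibility argument of Behrmann et al. (2019). To our knowledge, neither the threshold nor the exponential lower bounds were known for a splitting method.

**Landscapes of neural networks.** Venturi et al. (2019) exclude spurious valleys for wide networks with convex losses, and we borrow their last-layer argument. Narrow networks with full-rank weights and bijective activations have connected decision regions (Nguyen et al., 2018). With ReLU activations, the components are unbounded but there can be several (Beise et al., 2021). Our unboundedness proof follows the approximation by injective maps used by Gowda and Sznajder (1999) and Johnson (2019). Repeated folding is a familiar source of exponential complexity (Telgarsky, 2016), and our concatenation of backward orbits is in the spirit of Marotto (1978). In our setting the layers cannot be designed freely: each is the same DR step, and at $\alpha=1$ that step is monotone and does not fold.

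## 3 End-to-end loss landscape

**Problem formulation.** Consider the QP

$$
\begin{array}{ll}\text{minimize}&(1/2)x^TPx+c^Tx\\ \text{subject to}&Ax\le b,\end{array}
$$

with $x\in\mathbf R^n$, $P\succeq0$, and $A\in\mathbf R^{m\times n}$. We always assume that it has a solution. We call it *regular* if $P\succ0$ and $A$ has full row rank. Let

$$
M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix},\qquad q=(c,b),\qquad \mathcal C=\mathbf R^n\times\mathbf R^m_+ .
$$

**Relaxed Douglas-Rachford splitting.** For $z\in\mathbf R^{n+m}$ and $\alpha\in(0,2)$, define

$$
u(z)=(I+M)^{-1}(z-q),\qquad r(z)=u(z)-\Pi_{\mathcal C}(2u(z)-z),\qquad T_\alpha(z)=z-\alpha r(z).
$$

We write $T$ when $\alpha$ is clear. The residual is firmly nonexpansive (Eckstein and Bertsekas, 1992), that is,

$$
(r(z)-r(w))^T(z-w)\ge\|r(z)-r(w)\|_2^2 .\tag{1}
$$

Its zeros form the fixed-point set $Z$, which is nonempty, closed, convex, and independent of $\alpha$.

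**Learning task.** The loss of a warm-start $z$ is

$$
L_k(z)=\|r(T_\alpha^k(z))\|_2 ,
$$

and its minimum is zero. For a predictor $h_{\mathcal W}$ and training problems $\theta_1,\dots,\theta_N$, the empirical risk is $\hat R(\mathcal W)=(1/N)\sum_iL_k^{\theta_i}(h_{\mathcal W}(\theta_i))$.

**Valleys and traps.** A *valley* is a connected component of a sublevel set. It is *spurious* if it contains no global minimizer. A *trap* at level $\mu>0$ is a nonempty closed set $V$ with an open neighborhood $U$ such that $L_k=\mu$ on $V$ and $L_k>\mu$ on $U\setminus V$. A trap is open and closed in $\{L_k\le\mu\}$, so it is a union of spurious valleys. Its points are local minimizers, and every path that leaves it passes through a strictly larger loss.

**Piecewise affine structure.** Let $v(z)\in\mathbf R^m$ be the last block of $2u(z)-z$. Once the signs of $v$ are fixed, $\Pi_{\mathcal C}$ acts as a diagonal $0$-$1$ matrix $D$, and $r$ is affine with Jacobian

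$$
R_D=(DM+I-D)(I+M)^{-1}.
$$

The matrix $I-2R_D=(2D-I)(2(I+M)^{-1}-I)$ has norm at most one, so

$$
d^TR_Dd\ge\|R_Dd\|_2^2\quad\text{for all }d.\tag{2}
$$

For a regular QP, every $R_D$ is invertible. Indeed, $(DM+I-D)(x,y)=0$ gives $Px+A^Ty=0$ and $y^TAx=0$, hence $x=0$ and $y=0$. By (2), $T_\alpha$ is then a contraction.

Fixing the weak signs of $v(z),\dots,v(T^k(z))$ covers the space by at most $2^{m(k+1)}$ closed polyhedra, which we call *cells*. On each cell, $T,\dots,T^{k+1}$ are affine and $L_k$ is convex. Hence

$$
\text{every sublevel set of }L_k\text{ has at most }2^{m(k+1)}\text{ components.}\tag{3}
$$

## 4 Landscape bounds

We treat the three regimes of $\alpha$ in turn. The QPs behind the negative results appear in Section 5, and all proofs are in Appendix A.

**Theorem 1.** *Let $\alpha\in(0,1)$ and $k\ge0$. Every nonempty sublevel set of $L_k$ is contractible, and every point is joined to $Z$ by a path along which $L_k$ is nonincreasing. If the QP is regular, its fixed point is the only local minimizer of $L_k$.*

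The constructions that follow all use regular QPs, so their valleys are caused by the choice of $\alpha$.

**Theorem 2.** *Let $\alpha=1$.*

*(a) For every QP, $L_0$ and $L_1$ have no spurious valleys. For every $k$, all spurious valleys of $L_k$ are unbounded.*

*(b) There is a regular QP with $n=m=2$ for which $L_k$ has a trap at level $\sqrt{30}$ for every $k\ge2$.*

*(c) There are a regular QP with $n=2$ and $m=1$, a level $\mu>0$, and an integer $k_0$ such that, for every $k\ge k_0$, $L_k$ has at least $2^{\lfloor(k-k_0)/9\rfloor}$ disjoint traps at level $\mu$.*

By part (a), standard DR splitting has no strict spurious local minimizer. This fails under any amount of over-relaxation.

**Theorem 3.** *For every $\alpha\in(1,2)$ there are a regular QP with $n=m=1$, a level $\mu>0$, and an integer $k_0$ such that, for every $k\ge k_0$, $L_k$ has at least $2^{k-k_0}$ strict local minimizers with value $\mu$.*

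Together with (3), these theorems determine the worst-case growth of the number of valleys.

**Corollary 4.** *Fix $\alpha$. Over all QPs with $m\ge1$ constraints, the largest number of components of a sublevel set of $L_k$ is*

$$
1\ \text{ if }\alpha<1,\qquad 2^{\Theta(mk)}\ \text{ if }\alpha=1,\qquad 2^{m(k+O(1))}\ \text{ if }\alpha>1,
$$

*where the last two estimates hold for large $k$, uniformly in $m$.*

The threshold persists in weight space. Here the output layer is linear, as in Sambharya et al. (2024), so that $h_{\mathcal W}(\theta)=W\varphi(\theta)$ with $\varphi$ the last hidden layer.

**Corollary 5.** *(a) Let $\alpha<1$. From any weights for which $\varphi(\theta_1),\dots,\varphi(\theta_N)$ are linearly independent, there is a path along which $\hat R$ is nonincreasing and reaches zero.*

*(b) Suppose that the NN can produce arbitrary outputs at $\theta_1,\dots,\theta_N$. If the loss of one training problem has $p$ disjoint traps at level $\mu$, then $\{\hat R\le\mu/N\}$ has at least $p$ spurious valleys.*

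The proofs of Theorems 2(c) and 3 use only one property of the terminal loss: near the fixed point $z^\star$, it is a Euclidean norm of the error. They therefore also apply to the regression loss $\|T^k(z)-z^\star\|_2$ of Sambharya et al. (2024).

These are worst-case geometric statements, and they do not say how often gradient descent meets a trap. Since our operators are contractions, traps at a fixed level move away from $z^\star$ exponentially fast in $k$. Rescaling $(b,c)$ brings them back at a proportionally smaller level. Likewise, the descent paths of Theorem 1 may be long.

## 5 Examples

### 5.1 A trap at every depth

Theorem 2(b) holds for

$$
P=\begin{bmatrix}1&2\\2&5\end{bmatrix},\qquad A=\begin{bmatrix}-1&2\\1&0\end{bmatrix},\qquad c=(-1,0),\qquad b=(23,4).\tag{4}
$$

The trap is the set of warm-starts that reach $(3,2,24,9)$ after $k$ iterations. Some points near this one have a smaller residual, but none of those is the output of two DR steps.

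### 5.2 Exponentially many traps for standard DR splitting

Theorem 2(c) holds, for every sufficiently small $\epsilon>0$, for

$$
\begin{array}{ll}\text{minimize}&(\epsilon/2)x_1^2+x_2^2\\ \text{subject to}&\sqrt7\,x_1+\epsilon x_2\le1.\end{array}\tag{5}
$$

The solution is $x=0$, where the constraint is inactive. Along a DR trajectory, the dual iterate can stay at zero or leave zero for three steps. This choice can be made independently every nine iterations, and different sequences of choices lie in different traps.

### 5.3 Strict local minimizers under over-relaxation

Theorem 3 holds, for every sufficiently small $a>0$, for

$$
\begin{array}{ll}\text{minimize}&x^2/(2(\alpha-1))-ax\\ \text{subject to}&ax\le0.\end{array}\tag{6}
$$

Here $T_\alpha$ folds the plane along a line. One fold creates a local minimizer, and each further iteration doubles the number of its copies.

## A Proofs of the landscape bounds

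### A.1 Proof of Theorem 1

Let $\phi_t$ be the flow of $\dot w=-r(w)$. We recall its classical properties. By (1), $\phi_t$ is nonexpansive. Thus $\|\phi_{t+h}(w)-\phi_t(w)\|_2$ is nonincreasing in $t$. Dividing by $h$ and letting $h\to0$, so is $\|r(\phi_t(w))\|_2$. For $z^\star\in Z$, (1) also gives

$$
\frac{d}{dt}\,\frac12\|\phi_t(w)-z^\star\|_2^2\le-\|r(\phi_t(w))\|_2^2 .
$$

The trajectory is therefore bounded and its residual tends to zero, so it has a cluster point in $Z$. The distance to that point is nonincreasing, so the trajectory converges to a limit $\phi_\infty(w)\in Z$. By nonexpansiveness, $(t,w)\mapsto\phi_t(w)$ is continuous on $[0,\infty]\times\mathbf R^{n+m}$.

For $\alpha<1$, the map $\alpha r$ is a contraction, so $T=I-\alpha r$ is a homeomorphism of $\mathbf R^{n+m}$. Define

$$
\Psi_t=T^{-k}\circ\phi_t\circ T^k,\qquad t\in[0,\infty].
$$

Then $\Psi_0$ is the identity, every $\Psi_t$ fixes $Z$ pointwise, and $\Psi_\infty$ maps into $Z$. Moreover, $L_k(\Psi_t(z))=\|r(\phi_t(T^kz))\|_2$ is nonincreasing. This gives the paths, and it deformation retracts each nonempty sublevel set onto the convex set $Z$.

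If the QP is regular, $Z$ is finite and convex, hence a single point. Suppose $r(w)\ne0$. A short segment from $w$ in the direction $-r(w)$ lies in one affine piece of $r$. By (2), the derivative of $\|r\|_2^2/2$ in this direction is at most $-\|R_Dr(w)\|_2^2<0$. So $\|r\|_2$ has no other local minimizer, and since $T^k$ is a homeomorphism, neither does $L_k$. ∎

### A.2 Two lemmas

The first lemma inverts a standard DR step. Let $E=[A\ \ I]$, $y(w)=Ew-b$, and $K=\{w\mid y(w)\ge0\}$.

**Lemma 6.** *We have $T_1(z)=w$ if and only if, for some $\sigma\in\mathbf R^m$,*

$$
z=(I+M)w+q-E^T\sigma,\qquad 0\le\sigma\perp y(w)\ge0 .\tag{7}
$$

*In that case $v(z)=y(w)-\sigma$. In particular, $T_1$ has range $K$ and convex fibers.*

*Proof.* Since $(I+M)(0,\sigma)=E^T\sigma$, the equation in (7) says that $w=u(z)+(0,\sigma)$. Since $2u-z=u-Mu-q$, it implies $v(z)=y(u(z))=y(w)-\sigma$. The complementarity condition then says that $\sigma=\max(-v(z),0)$. Finally, the definition of $T_1$ gives $T_1(z)=u(z)+(0,\max(-v(z),0))$. ∎

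The second lemma locates the bottom of our traps. By a Euclidean norm we mean the square root of a positive definite quadratic form.

**Lemma 7.** *Let $1<\lambda_1<\lambda_2$. Let $\psi$ be affine on $\mathbf R^2$, with $\psi(0,0)<0$ and $\psi(0,\bar f)=0$ for some $\bar f>0$. For each integer $J\ge1$, a given Euclidean norm has a unique minimizer $(s^J,f^J)$ on the half-plane $\psi(\lambda_1^Js,\lambda_2^Jf)\ge0$. It is nonzero and lies on the boundary. As $J\to\infty$,*

$$
(s^J,f^J)\to(0,0),\qquad(\lambda_1^Js^J,\lambda_2^Jf^J)\to(0,\bar f).
$$

*Proof.* The first claims hold because the half-plane excludes the origin. It contains $(0,\lambda_2^{-J}\bar f)$, so $(s^J,f^J)=O(\lambda_2^{-J})$ and $\lambda_1^Js^J\to0$. The boundary equation gives the remaining limit. ∎

### A.3 Proof of Theorem 2(a)

Let $S=\{w\mid\|r(w)\|_2\le\mu\}$ with $\mu\ge0$. The flow of Section A.1 connects $S$ to $Z$ within $S$, which settles $k=0$. The flow also preserves the closed convex set $K$, because

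$$
\phi_t(w)=e^{-t}w+\int_0^te^{-(t-t')}\,T_1(\phi_{t'}(w))\,dt' .
$$

So $S\cap K$ is connected. Suppose that $\{L_1\le\mu\}=T_1^{-1}(S)$ splits into two disjoint nonempty closed parts. Each part is a finite union of convex sets $C\cap T_1^{-1}(S)$ with $C$ a cell, and such a set has the closed image $T_1(C)\cap S$. The images of the two parts are disjoint, because fibers are convex. They cover $S\cap K$, a contradiction.

Now suppose that $V$ is a bounded spurious component of $\{L_k\le\mu\}$. By (3), it has a bounded open neighborhood $U$ whose closure meets no other component. Then $U\cap Z=\emptyset$, and $L_k\ge\mu+2\eta$ on $\partial U$ for some $\eta>0$. For $\alpha<1$ close to $1$, the loss differs from $L_k$ by less than $\eta$ on $\overline U$. The path of Theorem 1 from a point of $V$ then cannot cross $\partial U$, although it ends in $Z$. This is a contradiction. ∎

### A.4 Proof of Theorem 2(b)

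Take the data (4). Let $B(w)=(I+M)w+q$, $w^\circ=(3,2,24,9)$, and $g=(3,2,1,4)$. Then

$$
u(w^\circ)=(0,0,1,5),\qquad v(w^\circ)=(-22,1),\qquad y(w^\circ)=(2,8).
$$

Let $O$ be an open neighborhood of $w^\circ$ on which $v$ and $y$ keep these signs. For $w\in O$ and $u=u(w)$,

$$
r(w)=(u_1+2u_2-u_3+u_4-1,\ \ 2u_1+5u_2+2u_3,\ \ u_3,\ \ 4-u_1).
$$

Thus $r(w^\circ)=g$, and $r$ is injective on $O$. Substituting $w=B(u)$ gives

$$
y(B(w))_2=w_1+2w_2-w_3+2w_4-1=3u_1+16u_2+2u_3+3u_4-17=g^Tr(w)-30 .
$$

Let $k\ge2$ and $w=T^k(z)\in O$. Since $y(w)>0$, Lemma 6 gives $B(w)=T^{k-1}(z)\in K$. Hence $g^Tr(w)\ge30=\|g\|_2^2$. By the Cauchy-Schwarz inequality, $L_k(z)\ge\sqrt{30}$, with equality exactly when $w=w^\circ$. The set $\{z\mid T^k(z)=w^\circ\}$ is therefore a trap if it is nonempty.

By Lemma 6, it suffices to show that $B^i(w^\circ)\in K$ for all $i\ge1$. We have $B(w^\circ)=(-6,66,46,10)$ and $y(B(w^\circ))=(161,0)$. The next increment is $B^2(w^\circ)-B(w^\circ)=(89,410,-115,10)$. Later increments are obtained by applying

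$$
(I+M)d=(2d_1+2d_2-d_3+d_4,\ \ 2d_1+6d_2+2d_3,\ \ d_1-2d_2+d_3,\ \ d_4-d_1).
$$

The increment above lies in the cone

$$
d_2>0,\qquad 1/5\le d_1/d_2\le1,\qquad-1/2\le d_3/d_2\le0,\qquad|d_4/d_2|\le1/5 .
$$

This cone is invariant. Indeed, for $d_2=1$ and $d_1=t$, the entries of $(I+M)d$ lie in $[2t+1.8,\,2t+2.7]$, $[2t+5,\,2t+6]$, $[-2.3,\,-1]$, and $[-t-0.2,\,0]$. On the cone, $Ed=(-d_1+2d_2+d_3,\ d_1+d_4)\ge0$. So $y(B^i(w^\circ))\ge0$ for all $i\geq 1$. ∎

### A.5 Proof of Theorem 2(c)

In (5), we have $P=\mathbf{diag}(\epsilon,2)$, $A=a^T$ with $a=(\sqrt7,\epsilon)$, $b=1$, and $c=0$.

**Coordinates.** Write $w=(x,\,y+1-a^Tx)$, so that $y=y(w)$. Mark the coordinates of a preimage with primes. With $H=I+aa^T$, the equation in (7) becomes

$$
Hx'=(H+P)x+ay',\qquad y'+\sigma=1+y+a^T(x'-2x).
$$

Choose $H$-orthonormal vectors $e_1,e_2$ with $(H+P)e_j=\lambda_jHe_j$. For small $\epsilon$, we have $1<\lambda_1<2<\lambda_2$. Put $t_j=(a^Te_j)^2$ and $t_0=1-t_1-t_2=1/(1+\|a\|_2^2)$. Both $t_1$ and $t_2$ are positive: otherwise some $e_j$ would be an eigenvector of $P$ orthogonal to $a$, and there is none.

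Define $\eta_1,\eta_2$ by $x=\sum_j(\eta_j+y)(a^Te_j)e_j$. Since $H^{-1}a=\sum_j(a^Te_j)e_j$, we obtain

$$
\eta_j'=\lambda_j(\eta_j+y),\qquad t_0y'+\sigma=1+y+\sum_{j=1}^2t_j(\lambda_j-2)(\eta_j+y).
$$

Set $s=3t_1(2-\lambda_1)\eta_1$ and $f=3t_2(\lambda_2-2)\eta_2$. From now on, write $y$ for $3t_0y$ and $\sigma$ for $3\sigma$. Then $(y,s,f)$ are affine coordinates, and the preimages of a point are exactly

$$
y'=3+\kappa y-s+f-\sigma,\qquad s'=\lambda_1s+\rho_1y,\qquad f'=\lambda_2f+\rho_2y,\qquad0\le\sigma\perp y\ge0.\tag{8}
$$

Here $\kappa=1+\sum_{j=1}^2t_j(\lambda_j-1)/t_0$ and $\rho_j=\lambda_j|\lambda_j-2|t_j/t_0$. As $\epsilon\to0$, we have $(t_0,t_1,t_2)\to(1/8,7/8,0)$ and

$$
(\kappa,\lambda_1,\lambda_2,\rho_1,\rho_2)\to(1,1,3,7,0).
$$

The origin is the fixed point, and $v<0$ there. On an open neighborhood $O$ of it, $r$ is an invertible linear function of $(y,s,f)$. So $\|r(0,s,f)\|_2$ agrees on $O$ with a Euclidean norm of $(s,f)$.

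**Slides and hops.** We use two backward moves from a point $(0,s,f)$. A *slide* takes $\sigma=3-s+f$ and leads to $(0,\lambda_1s,\lambda_2f)$.

For the second move, apply (8) with multipliers $\sigma,0,0,0,\sigma_4$, and let $y_1,\dots,y_5$ be the successive values of $y$. The quantities below are affine in $(s,f,\sigma)$, with coefficients that depend continuously on those of (8). For the limiting coefficients, with $\beta=3-s$,

$$
\begin{aligned}
y_1&=\beta+f-\sigma, & y_2&=2\beta+4f-\sigma, & y_3&=-4\beta+6f+6\sigma,\\
y_4&=-24\beta-2f+20\sigma,\quad & y_5+\sigma_4&=-16\beta+2f-8\sigma .\quad
\end{aligned}\tag{9}
$$

A *hop* consists of the first four steps, with the unique $\sigma$ that gives $y_4=0$.

Call $(0,s,f)$ *good* if $f\ge\max(1,|s|)$, and *far* if $f\ge100\max(1,|s|)$. For small $\epsilon$, the following hold.

1. A slide from a good point has $\sigma>0$. Slides preserve good points and far points, and five slides take a good point to a far point.
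2. A hop from a far point has $\sigma,y_1,y_2,y_3>0$ and ends at a good point.
3. From a far point, the choice $\sigma=0$ forces $y_1,y_2,y_3>0$ and $y_4<0$.

Property 1 holds because a slide multiplies $f/\max(1,|s|)$ by at least $\lambda_2/\lambda_1$, and $(\lambda_2/\lambda_1)^5\to243$.

For the other two, note that $|\beta|\le0.04f$ at a far point. With the limiting coefficients, a hop has

$$
\sigma=0.1f+1.2\beta,\qquad y_1=0.9f-0.2\beta,\qquad y_2=3.9f+0.8\beta,\qquad y_3=6.6f+3.2\beta .
$$

All four exceed $0.05f$. The hop ends at $(0,\ s+79.8f+26.6\beta,\ 81f)$, whose middle entry is at most $80.9f$ in absolute value. If instead $\sigma=0$, then (9) gives $y_1,y_2,y_3\ge0.96f$. Complementarity forces the corresponding multipliers to vanish in turn, and $y_4\le-1.04f$. After division by $f$, all the required inequalities have a uniform margin over $|1/f|,|s/f|\le0.01$. They therefore persist for small $\epsilon$.

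**The initial segment.** By (9), there is $\zeta>0$, tending to $2/5$, such that

$$
\zeta y_4+y_5+\sigma_4=\psi(s,f)\tag{10}
$$

does not depend on $\sigma$. The affine function $\psi$ tends to $(6f-128(3-s))/5$. It satisfies the hypotheses of Lemma 7 with $\bar f\to64$.

Fix $\epsilon$ small, and then $J$ large. Let $w_0=(0,s^J,f^J)\in O$ be the minimizer from Lemma 7 for the residual norm, and let $\mu=\|r(w_0)\|_2>0$. We build a backward orbit $w_0,w_1,\dots$, with $T(w_{i+1})=w_i$ and multiplier $\sigma_i$ at $w_i$.

Begin with $J$ slides. Their multipliers are positive, because $f^J>0$ and $|\lambda_1^Js^J|<1$. They end arbitrarily close to $(0,0,64)$. Next perform a hop. By (9), its multiplier is close to $10$, and its intermediate values of $y$ are close to $57$, $252$, and $432$. Then take $\sigma_{J+4}=0$. Since $\psi$ vanishes at $w_J$, (10) gives $y_{J+5}=0$. The point $w_{J+5}$ is close to $(0,5187,15552)$, so it is good. Five more slides lead to a far point $w_{J+10}$.

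**Branching.** Let $k\ge k_0=J+15$, and let $\omega$ be a binary word of length $\lfloor(k-k_0)/9\rfloor$. For each letter $0$, append nine slides. For each letter $1$, append a hop and five slides. Complete the orbit with slides up to index $k$. By properties 1 and 2, this is a valid backward orbit $w^\omega_0,\dots,w^\omega_k$, and $w^\omega_{k-5}$ is far. For every $i<k$ other than $J+4$, exactly one of $y_i$ and $\sigma_i$ is positive.

**Separation.** For any $z$, put $w_i=T^{k-i}(z)$, with coordinates $(y_i,s_i,f_i)$. By Lemma 6, $y_i$ and $\sigma_i$ are continuous in $z$, nonnegative, and complementary for $i<k$. Let $U_\omega$ be the set of $z$ such that $w_0\in O$ and $y_i-\sigma_i$ has the same strict sign as on the orbit $w^\omega$, for all $i\le k-5$ with $i\ne J+4$. These sets are open and pairwise disjoint, and $w_k^\omega\in U_\omega$.

For $z\in U_\omega$, the signs give $y_0=\dots=y_J=y_{J+5}=0$ and $\sigma_{J+1}=\sigma_{J+2}=\sigma_{J+3}=0$. By (10),

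$$
\psi(\lambda_1^Js_0,\lambda_2^Jf_0)=\zeta y_{J+4}+\sigma_{J+4}\ge0 .
$$

Lemma 7 yields $L_k(z)\ge\mu$. Equality forces $w_0=w_0^\omega$, and hence $y_{J+4}=\sigma_{J+4}=0$. The remaining multipliers before index $k-5$ are then determined in order: that of a slide by $y_{i+1}=0$, and that of a hop by $y_{i+4}=0$. Thus every point of $V_\omega=U_\omega\cap\{L_k=\mu\}$ satisfies

$$
w_i=w_i^\omega\quad\text{for all }i\le k-5.\tag{11}
$$

It remains to show that $V_\omega$ is closed. A limit point $z$ satisfies (11). So $L_k(z)=\mu$, and $z$ meets all conditions defining $U_\omega$, except possibly $\sigma_{k-5}>0$. If $\sigma_{k-5}=0$, property 3 gives $y_{k-1}<0$. This is impossible, because $w_{k-1}=T(z)\in K$. Hence $z\in V_\omega$, and the sets $V_\omega$ are disjoint traps at level $\mu$. ∎

### A.6 Proof of Theorem 3

Take (6), and put $\gamma=\alpha-1$, $p=1/\gamma>1$, and $\Delta=1+p+a^2$. The fixed point is $z^\star=(0,1)$, and $v(z^\star)=1$. On $\{v\ge0\}$ and $\{v\le0\}$, the Jacobians of $T$ are

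$$
G_+=\frac\alpha\Delta\begin{bmatrix}1&-a\\a&1+p\end{bmatrix}-\gamma I,\qquad G_-=\frac\alpha\Delta\begin{bmatrix}1&-a\\-a&a^2\end{bmatrix}-\gamma I .
$$

Their determinants are $\delta_+=\gamma^2a^2/\Delta$ and $\delta_-=-\gamma a^2/\Delta$. As $a\to0$, their traces satisfy $\tau_+\to1$ and $\tau_-\to-\gamma$. Define $\tau(t)=\tau_\pm t$ and $\delta(t)=\delta_\pm t$ for $\pm t\ge0$. For small $a$ and all $t\ne0$,

$$
\tau(t)\ge\gamma|t|/2,\qquad0<\delta(t)\le\gamma^2|t|/16 .\tag{12}
$$

**Coordinates.** We put $T$ in the normal form of Nusse and Yorke (1992). We have $\nabla v=(2a,\,1+p-a^2)/\Delta$ and $G_+-G_-=\alpha\,(0,1)^T\nabla v^T$. Hence $\nabla v^T(G_\pm-\tau_\pm I)$ is the same for both signs, and the function

$$
\xi(z)=v(T(z))-\tau(v(z))
$$

is affine. Modulo $\nabla v$, its gradient is $\alpha a(1+a^2-p)(1,-a)/\Delta^2$. This vector is independent of $\nabla v$ when $a^2<p-1$, so $(v,\xi)$ are affine coordinates.

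By the Cayley-Hamilton theorem, $\xi(T(z))+\delta(v(z))$ is a constant $\chi$. Evaluating at $z^\star$ gives $\chi=1-\tau_++\delta_+=\alpha^2a^2/\Delta>0$. Thus $T(v,\xi)=(\tau(v)+\xi,\ \chi-\delta(v))$. Backward orbits of a point $w_0$ correspond exactly to solutions of

$$
\delta(v_{i+1})=\chi+\tau(v_i)-v_{i-1},\tag{13}
$$

where $v_i=v(w_i)$ and $v_{-1}=v(T(w_0))$. A positive right-hand side allows two values of $v_{i+1}$, one of each sign.

**The initial segment.** For small $a$, the eigenvalues of $G_+$ are positive and close to $1$ and $0$. Since $\det(I-G_+)=\chi>0$, they have the form $1/\lambda_1$ and $1/\lambda_2$ with $1<\lambda_1<\lambda_2$. On an open neighborhood $O$ of $z^\star$, define affine coordinates $(s,f)$ by

$$
v_0=1+s+f,\qquad v_{-1}=1+s/\lambda_1+f/\lambda_2 .
$$

There, $\|r(w_0)\|_2$ is a Euclidean norm of $(s,f)$. If $v_0,\dots,v_{J-1}>0>v_J$, then (13) gives

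$$
v_i=1+\lambda_1^is+\lambda_2^if\quad(i<J),\qquad v_J=-\gamma(1+\lambda_1^Js+\lambda_2^Jf),
$$

and therefore

$$
0\le\delta(v_{J+1})=\psi(\lambda_1^Js,\lambda_2^Jf),\qquad\psi(s,f)=\chi-\gamma\tau_-(1+s+f)-1-\frac s{\lambda_1}-\frac f{\lambda_2}.\tag{14}
$$

As $a\to0$, we have $\psi(0,0)\to\gamma^2-1<0$, and the coefficient of $f$ tends to $\gamma^2>0$. So Lemma 7 applies. Fix $a$ small, and then $J$ large. Let $w^\circ\in O$ be the minimizer, and let $\mu=\|r(w^\circ)\|_2>0$. Since $f^J>0$ and $|\lambda_1^Js^J|<1$, the point $w^\circ$ has a backward orbit with the signs above and with $v_{J+1}=0$.

**Branching.** The next equation is $\delta(v_{J+2})=\chi-v_J>0$, which has two nonzero solutions. Suppose that $v_i\ne0$ and $|v_{i-1}|\le\gamma|v_i|/4$, as holds at $i=J+2$. By (12), the right-hand side of (13) is at least $\gamma|v_i|/4>0$. There are again two solutions, and both satisfy $|v_{i+1}|\ge4|v_i|/\gamma$. By induction, for $k\ge J+1$ we obtain $2^{k-J-1}$ distinct points $z$ with $T^k(z)=w^\circ$.

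Near each of them, $T^k$ takes values in $O$ and the signs of $v_0,\dots,v_J$ are unchanged. By (14) and Lemma 7, $L_k\ge\mu$ there, with equality only on the preimage of $w^\circ$ under $T^k$. That preimage is finite by (13). Each of our points is therefore a strict local minimizer. ∎

### A.7 Proofs of the corollaries

*Corollary 4.* Theorem 1 and (3) give the upper bounds. For the lower bounds, take the direct sum of $m$ copies of (5) or (6). The iteration acts on each copy separately, and the squared losses add. A product of $m$ traps at level $\mu$ is thus a trap at level $\sqrt m\,\mu$. This gives $2^{m\lfloor(k-k_0)/9\rfloor}$ disjoint traps for $\alpha=1$, and $2^{m(k-k_0)}$ for $\alpha>1$. ∎

*Corollary 5.* For (a), let $\Phi$ have columns $\varphi(\theta_i)$, so that $\Phi^\dagger\Phi=I$. Let the columns of $X(t)$ be the paths of Theorem 1, starting at $X(0)=W\Phi$. The weights $W(t)=W+(X(t)-X(0))\Phi^\dagger$ produce the outputs $X(t)$, as required.

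For (b), let $V$ be a trap for $\theta_1$. On $\{\hat R\le\mu/N\}$, the loss of $h_{\mathcal W}(\theta_1)$ is at most $\mu$. So the condition $h_{\mathcal W}(\theta_1)\in V$ defines an open and closed subset of this sublevel set, on which $\hat R=\mu/N$. The subset is nonempty, because the other outputs can be chosen to be fixed points. The minimum of $\hat R$ is zero, so each of the $p$ disjoint subsets contains a spurious valley. ∎
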